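# Low-dimensional twins of matrix/tensor-valued distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The column extension of a statistical functional sees a random $p\times q$ matrix $\mathbf X$ only through the distributions of its projections $\mathbf{Xu}$. We ask how small the intrinsic dimension of $\mathbf X$ can be when all these distributions coincide with those of a prescribed $pq$-dimensional model. For $p,q\ge2$ and every model whose density is lower semicontinuous almost everywhere, the answer is exactly $\max(p,q)$. In particular, for every $p$ there is a $p$-dimensional random $p\times p$ matrix whose projections on all unit vectors are standard normal. If $p\ge q$ and the projected densities are uniformly bounded, the minimum can be attained on countably many smooth $p$-dimensional manifolds if and only if $q$ is at most the Radon–Hurwitz number of $p$. Prescribing the joint distribution of every $k<\min(p,q)$ projections raises the minimum to $k\max(p,q)$. We also find the minimum for tensors of size $q\times p\times\dots\times p$ with $q\le p$. Conversely, distributions on generic polynomial images of a compact set of box dimension below $\max(p,q)$ are determined by their projections, when the degree is large enough.

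**KEYWORDS**

column extension, Cramér–Wold theorem, identifiability, intrinsic dimension, matrix-valued data

## 1 | INTRODUCTION

### 1.1 | The question behind projection twins

Let $\mathbf X$ be a random $p\times q$ matrix with distribution $P$, and let $P_{\mathbf u}$ be the distribution of $\mathbf{Xu}$. Virta et al. (2025) turn an arbitrary multivariate functional $S$ into a functional of matrix data, its *column extension*
$$S^*(P)=\mathcal E[S(P_{\mathbf u})],$$
where $\mathcal E$ averages over a random unit vector $\mathbf u$. They study the asymptotics of its sample version and use it for dimension reduction.

However $S$ and the distribution of $\mathbf u$ are chosen, $S^*(P)$ depends only on the family $(P_{\mathbf u})$. We call two distributions with the same family *twins*. Since dimension reduction looks for low-dimensional structure, it is natural to ask how much such structure a twin can hide. If all projections of $\mathbf X$ look exactly like those of a $pq$-dimensional model, how few degrees of freedom can $\mathbf X$ have?

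Two lines of earlier work bear on this question. The first concerns the theorem of Cramér and Wold (1936) with a restricted set of directions, see Rényi (1952), Heppes (1956) and Bélisle et al. (1997). Hamedani and Tata (1975) and Manjunath and Parthasarathy (2012) give non-normal distributions with finitely many prescribed normal marginals. Closest to our setting, Cuesta-Albertos et al. (2007) show that, for directions lying in an algebraic hypersurface, there are mutually singular distributions with equal projections. The existence of distinct twins follows from this. The result does not, however, provide a twin of a given model or say how low its dimension can be.

The second line concerns singular measures with regular projections. Shmerkin and Suomala (2018) construct random fractal measures whose projections are all absolutely continuous, and Algom et al. (2026) give explicit self-similar examples. In these constructions the projected densities cannot be prescribed.

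We prescribe all the distributions $P_{\mathbf u}$ exactly and find the least possible dimension.

### 1.2 | Main result

If $P$ has a density, then one column or one row of a twin already has $\max(p,q)$ degrees of freedom. Our main result is that no more are needed. For $p,q\ge2$, every distribution whose density is lower semicontinuous almost everywhere has a twin of dimension exactly $\max(p,q)$. The twin can also share all moments up to any fixed order for which those of $P$ are finite.

The construction moves mass into small balls around the points of a fine lattice. This creates oscillations at the frequencies of the dual lattice. The projections see only frequencies of rank one, so we use a number field to obtain a dual lattice that stays far from the rank-one matrices. We then cancel the small remaining effect on the projections exactly, and repeat the step on all scales.

### 1.3 | The standard matrix normal as an example

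Let $z_1,z_2$ be independent standard normal variables and
$$\mathbf X=\begin{pmatrix}z_1&-z_2\\ z_2&z_1\end{pmatrix}.$$
Then $\mathbf{Xu}\sim\mathcal N_2(\mathbf 0,\mathbf I_2)$ for every unit vector $\mathbf u$. Thus $\mathbf X$ is a two-dimensional twin of the four-dimensional $\mathcal N_{2\times2}(\mathbf 0,\mathbf I_2,\mathbf I_2)$. The matrix represents multiplication by a complex number, and quaternions and octonions give analogous examples for $p=4$ and $p=8$.

For every other $p\ge2$, a topological obstruction prevents any twin of $\mathcal N_{p\times p}(\mathbf 0,\mathbf I_p,\mathbf I_p)$ from putting mass on a smooth $p$-dimensional manifold (Theorem 2). Nevertheless, a twin of dimension $p$ exists (Theorem 1). For $16\times16$ matrices, the size of the digit images in Virta et al. (2025), a 16-dimensional fractal distribution therefore has the same column and row extensions as 256-dimensional white noise, for every parent functional $S$.

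### 1.4 | Contents and scope

Our results concern identifiability. The twins we construct differ from $P$ on fine scales, and we do not propose them as models for particular data. Their role is to show exactly what the distributions of the projections can certify about dimension.

Section 2 gives the definitions. Section 3 states the results on the least dimension, on smooth twins and on uniqueness. Section 4 draws consequences for column extensions, and Section 5 lists open questions. Tensors are treated in Appendix A, and the proofs are in Appendices B and C.

## 2 | METHODOLOGY

### 2.1 | Notation and definitions

Throughout, $p,q\ge2$. Matrices and tensors carry the Frobenius inner product and norm, and $B(x,\eta)$ is the closed ball of radius $\eta$ around $x$. A distribution is *carried by* a Borel set if it gives the set probability one.

The lower and upper *local dimensions* of a distribution $Q$ at $x$ are the lower and upper limits of
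$$\frac{\log Q(B(x,\eta))}{\log\eta},\qquad \eta\downarrow0.$$
We say that $Q$ has *dimension* $d$ if both equal $d$ at $Q$-almost every $x$. Then $Q$ is carried by a set of Hausdorff dimension $d$ and by no set of smaller Hausdorff dimension (Falconer, 1997, Chapter 10). In a sample of size $n$ from such a $Q$ with $d>0$, the distance from an observation to its nearest neighbor is $n^{-1/d+o_{\mathrm P}(1)}$.

We call $P$ *regular* if it has a Lebesgue density that is lower semicontinuous at almost every point. This covers every almost everywhere continuous density, such as those of the non-degenerate matrix normal and matrix $t$-distributions.

### 2.2 | Projection twins

It is useful to allow several projections to be observed jointly.

**Definition 1.** Let $1\le k<\min(p,q)$. Distributions $P$ and $Q$ on $\mathbb R^{p\times q}$ are *$k$-twins* if $\mathbf{XU}$ has the same distribution under $P$ and $Q$ for every $\mathbf U\in\mathbb R^{q\times k}$. A *twin* is a 1-twin.

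We have $\langle\mathbf V,\mathbf{XU}\rangle=\langle\mathbf{VU}^\top,\mathbf X\rangle$ for $\mathbf V\in\mathbb R^{p\times k}$. Hence
$$P,Q\text{ are }k\text{-twins}\iff\text{their characteristic functions agree on matrices of rank at most }k.\tag{1}$$
The condition is invariant under transposition, so row projections define the same twins as column projections.

## 3 | DIMENSION RESULTS

**Theorem 1.** *Let $1\le k<\min(p,q)$ and $d=k\max(p,q)$, and let $P$ be a distribution on $\mathbb R^{p\times q}$.*

*i. If $P$ has a density, then every $k$-twin $Q$ of $P$ has lower local dimension at least $d$ at $Q$-almost every point.*

*ii. If $P$ is regular, then it has a $k$-twin $Q$ of dimension $d$, carried by the support of $P$. Given an integer $m$ with $\mathrm E\|\mathbf X\|^m<\infty$, the twin can be chosen to have the same moments as $P$ up to order $m$.*

Part (i) is elementary, and the content of the theorem is that this bound is attained.

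We next ask when twins can have a simple geometry. Write $p=2^{4a+b}c$ with $c$ odd and $0\le b\le3$. The *Radon–Hurwitz number* of $p$ is $\rho(p)=8a+2^b$. It is the largest dimension of a linear space of real $p\times p$ matrices whose non-zero elements are all invertible (Adams et al., 1965).

**Theorem 2.** *Let $p\ge q$ and let $P$ be regular.*

*i. Let $L$ be a linear subspace of $\mathbb R^{p\times q}$. Then $P$ has a twin carried by countably many translates of $L$ if and only if $L^\perp$ contains no matrix of rank one.*

*ii. If $q\le\rho(p)$, then $P$ has a twin carried by countably many affine subspaces of dimension $p$.*

*iii. Suppose that $q>\rho(p)$ and that the densities of $P_{\mathbf u}$ are bounded uniformly over unit vectors $\mathbf u$. Then every twin of $P$ gives probability zero to every $p$-dimensional $C^1$ submanifold.*

We have $\rho(p)=1$ for odd $p$, and $\rho(p)\ge p$ only for $p\in\{1,2,4,8\}$. The boundedness assumption in part (iii) holds for all non-degenerate matrix normal distributions.

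**Example 1 (Toeplitz twins).** The matrix $\mathbf{vu}^\top$ is orthogonal to all Toeplitz matrices if and only if $(\sum_iv_iz^i)(\sum_ju_jz^{-j})$ vanishes identically. This forces $\mathbf v=\mathbf 0$ or $\mathbf u=\mathbf 0$. By Theorem 2(i), every regular distribution therefore has a twin that is the distribution of $\mathbf A+\mathbf T$, where $\mathbf A$ takes countably many values and $\mathbf T$ is a random Toeplitz matrix. Thus $p+q-1$ continuous variables suffice for every size.

The last result gives conditions under which the projections lose nothing. Say that $P$ is *determined* if it has no twin other than itself. No restriction is placed on the competing distribution.

**Theorem 3.**

*i. Every distribution on $\mathbb R^{p\times q}$ carried by a set of zero one-dimensional Hausdorff measure is determined.*

*ii. Let $T\subset\mathbb R^w$ be compact with upper box dimension $d<\max(p,q)$, and let $N$ be an integer with $N\{\max(p,q)-d\}>pq$. For Lebesgue-almost every polynomial map $F:\mathbb R^w\to\mathbb R^{p\times q}$ of degree at most $N$, every distribution carried by $F(T)$ is determined.*

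Part (i) is sharp. The $2\times2$ rotations and the $2\times2$ reflections form two disjoint circles, and the uniform distributions on them are twins. Padding with zeros gives the same example in every size. It also shows that "almost every" cannot be replaced by "every" in part (ii).

The proof of Theorem 3 extends the counting argument of Heppes (1956) for finite supports, see also Fraiman et al. (2023). Part (ii) uses the covering method of Sauer et al. (1991).

## 4 | APPLICATIONS

### 4.1 | Sample column extensions

Let $P_n$ be the empirical distribution of a sample from $P$. The empirical column extension is $S_J^*(P_n)=J^{-1}\sum_{j=1}^JS(P_{n,\mathbf u_j})$, where the directions are i.i.d. and independent of the data.

**Corollary 1.** *Let $P$ and $Q$ be $k$-twins and let $S$ be measurable. If $J\le k$, then $S_J^*(P_n)$ and $S_J^*(Q_n)$ have the same distribution. If $\mathcal E\mathrm E\|S(P_{n,\mathbf u})\|^k<\infty$, they have the same moments up to order $k$ for every $J$, and so do $S^*(P_n)$ and $S^*(Q_n)$.*

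For example, let $P$ be regular and $\min(p,q)\ge3$. A single distribution of dimension $2\max(p,q)$ then reproduces the mean and covariance matrix of the column extension, at every sample size and for every parent estimator satisfying the moment condition with $k=2$.

### 4.2 | Kernel methods

For kernel principal component analysis, Virta et al. (2025) use $K^*(\mathbf X,\mathbf Y)=\mathcal E[K(\mathbf{Xu},\mathbf{Yu})]$, with a Gaussian kernel $K$ and $\mathbf u$ uniform on the sphere. The squared distance between the mean embeddings of $P$ and $Q$ under $K^*$ is the average over $\mathbf u$ of the corresponding squared distance between $P_{\mathbf u}$ and $Q_{\mathbf u}$ under $K$. The latter is continuous in $\mathbf u$ and vanishes only when $P_{\mathbf u}=Q_{\mathbf u}$.

The embeddings therefore coincide exactly when $P$ and $Q$ are twins. They separate each distribution in Theorem 3 from all others. They cannot, however, separate any regular distribution from all distributions of dimension $\max(p,q)$.

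### 4.3 | Sufficient dimension reduction

Let $y$ be a fair coin. Draw $\mathbf X$ from a regular $P$ if $y=0$, and from the $k$-twin of Theorem 1 if $y=1$. The two classes have dimensions $pq$ and $k\max(p,q)$, so $y$ is almost surely a function of $\mathbf X$. Yet, by (1), $y$ is independent of every reduction $\mathbf A^\top\mathbf{XB}$ in which $\mathbf A$ or $\mathbf B$ has rank at most $k$. This is possible for every $k<\min(p,q)$.

## 5 | DISCUSSION

For regular models, the distributions of all $k$-tuples of projections certify an intrinsic dimension of $k\max(p,q)$ and no more. The same bound already follows from $k$ fixed columns or rows. The remaining projections add nothing to it, although they can force a twin of that dimension to be fractal.

We have not determined whether the twin in Theorem 1 can always be carried by a *closed* set of Hausdorff dimension $d$, or whether semicontinuity of the density is needed. We also leave open the least dimension for general tensor sizes, and whether generic determination in Theorem 3(ii) persists at or above $\max(p,q)$.

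## REFERENCES

Adams, J. F., Lax, P. D., & Phillips, R. S. (1965). On matrices whose real linear combinations are nonsingular. *Proceedings of the American Mathematical Society*, 16, 318–322.

Algom, A., Rodriguez Hertz, F., & Wang, Z. (2026). *Smooth projections of self-similar measures*. arXiv:2607.15635.

Bélisle, C., Massé, J.-C., & Ransford, T. (1997). When is a probability measure determined by infinitely many projections? *The Annals of Probability*, 25, 767–786.

Cramér, H., & Wold, H. (1936). Some theorems on distribution functions. *Journal of the London Mathematical Society*, 11, 290–294.

Cuesta-Albertos, J. A., Fraiman, R., & Ransford, T. (2007). A sharp form of the Cramér–Wold theorem. *Journal of Theoretical Probability*, 20, 201–209.

Elia, P., Kumar, K. R., Pawar, S. A., Kumar, P. V., & Lu, H.-F. (2006). Explicit space–time codes achieving the diversity–multiplexing gain tradeoff. *IEEE Transactions on Information Theory*, 52, 3869–3884.

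Falconer, K. (1997). *Techniques in fractal geometry*. Wiley.

Fraiman, R., Moreno, L., & Ransford, T. (2023). A quantitative Heppes theorem and multivariate Bernoulli distributions. *Journal of the Royal Statistical Society, Series B*, 85, 293–314.

Hamedani, G. G., & Tata, M. N. (1975). On the determination of the bivariate normal distribution from distributions of linear combinations of the variables. *The American Mathematical Monthly*, 82, 913–915.

Heppes, A. (1956). On the determination of probability distributions of more dimensions by their projections. *Acta Mathematica Academiae Scientiarum Hungaricae*, 7, 403–410.

Kaufman, R. (1981). On the theorem of Jarník and Besicovitch. *Acta Arithmetica*, 39, 265–267.

Manjunath, B. G., & Parthasarathy, K. R. (2012). A note on Gaussian distributions in $\mathbb R^n$. *Proceedings – Mathematical Sciences*, 122, 635–644.

Rényi, A. (1952). On projections of probability distributions. *Acta Mathematica Academiae Scientiarum Hungaricae*, 3, 131–142.

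Sauer, T., Yorke, J. A., & Casdagli, M. (1991). Embedology. *Journal of Statistical Physics*, 65, 579–616.

Sethuraman, B. A., Rajan, B. S., & Shashidhar, V. (2003). Full-diversity, high-rate space-time block codes from division algebras. *IEEE Transactions on Information Theory*, 49, 2596–2616.

Shmerkin, P., & Suomala, V. (2018). Spatially independent martingales, intersections, and applications. *Memoirs of the American Mathematical Society*, 251(1195).

Virta, J., Nagy, S., & Nordhausen, K. (2025). Projection-based estimators for matrix/tensor-valued data. *Scandinavian Journal of Statistics*. https://doi.org/10.1111/sjos.70021

## APPENDIX A. EXTENSION TO TENSOR DATA

For a tensor $x$ of order $r$, let $x_{(j)}$ be its mode-$j$ unfolding, the matrix whose columns are the mode-$j$ fibers of $x$. Column extensions are applied to tensors through these matrices. Accordingly, we call two tensor distributions *$k$-twins* if the distributions of their mode-$j$ unfoldings are $k$-twins for every $j=1,\dots,r$.

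**Theorem 4.** *Let $r\ge2$ and $1\le k<q\le p$. Both parts of Theorem 1 hold for distributions of order-$r$ tensors of size $q\times p\times\dots\times p$, with $d=kp^{r-1}$.*

Theorem 1 is the case $r=2$, up to transposition. For color images of size $3\times p\times p$ with $p\ge3$, the least dimension of a twin of a regular distribution is $p^2$, that of a single channel.

## APPENDIX B. A TWIN OF THE UNIFORM DISTRIBUTION

Identify the order-$r$ tensors of a given size with $\mathbb R^D$. Fix an integer $k\ge1$ smaller than every side length, and an integer $m\ge1$. With $\sigma_1\ge\sigma_2\ge\cdots$ denoting singular values, put
$$s(\omega)=\min_{j}\sigma_{k+1}(\omega_{(j)}),\qquad\Gamma=\{\omega:s(\omega)=0\}.$$

Let $\hat\mu(\xi)=\int e^{-\mathrm i\langle\xi,x\rangle}\,\mathrm d\mu(x)$. For compactly supported complex measures or integrable functions, write $\mu\equiv\nu$ if $\hat\mu=\hat\nu$ on $\Gamma$ and the moments of $\mu$ and $\nu$ agree up to order $m$. By (1), distributions related in this way are $k$-twins. Since $\Gamma$ is a symmetric cone, the relation is preserved by translations, dilations and complex conjugation. It is also preserved by linear combinations and by weak limits within a fixed compact set.

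A dyadic cube $I$ of *level* $\ell(I)=l$ is a half-open cube of the grid with mesh $2^{-l}$. Let $\lambda_I$ be the uniform distribution on $I$. Let $I_0=[0,1)^D$ and $\lambda=\lambda_{I_0}$, and let $\phi_I$ be the map $x\mapsto x_I+2^{-\ell(I)}x$ taking $I_0$ onto $I$.

For $g\ge0$, let $g^{[l]}$ equal, on each cube of level $l$, the infimum of $g$ on that cube. At every point of lower semicontinuity,
$$g=g^{[l]}+\sum_{j\ge1}\big(g^{[l+j]}-g^{[l+j-1]}\big).\tag{B1}$$
All terms are non-negative, so a regular distribution is a countable mixture of the $\lambda_I$.

In Lemmas 1, 3 and 4 the size is $p\times\dots\times p$, so that $D=p^r$, and we write $d=kp^{r-1}$. The letters $c$ and $C$ denote positive constants.

For $r=2$, the first lemma is a real version of the non-vanishing determinant property of lattices from cyclic division algebras, familiar from space–time coding (Sethuraman et al., 2003; Elia et al., 2006). We give a proof that covers all modes at once.

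**Lemma 1.** *There are a full-rank lattice $\Lambda^*\subset\mathbb R^D$ and $c>0$ such that $\prod_{i=1}^p\sigma_i(\kappa_{(j)})\ge c$ for all $\kappa\in\Lambda^*\setminus\{0\}$ and all $j$.*

*Proof.* Take a prime $\ell_0$ congruent to 1 modulo $2p$. The maximal real subfield of the $\ell_0$th cyclotomic field contains a cyclic extension $\mathbb F\subset\mathbb R$ of $\mathbb Q$ of degree $p$. Let $\tau$ generate its Galois group and act entrywise on arrays.

By Dirichlet's theorem, there are distinct primes $\gamma_1,\dots,\gamma_{r-1}$ that are primitive roots modulo $\ell_0$. They are inert in $\mathbb F$, so the exponent of each of them in the norm of any non-zero element of $\mathbb F$ is divisible by $p$. Put $\gamma_r=(\gamma_1\cdots\gamma_{r-1})^{-1}$. Then, for every $j\le r$ and every integer $t$,
$$\gamma_j^{\,t}\text{ is a norm from }\mathbb F\text{ only if }p\text{ divides }t.\tag{B2}$$

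Let $\mathbf E_j$ be the companion matrix of $z^p-\gamma_j$, and let $\mathbf E=\mathbf E_1\otimes\dots\otimes\mathbf E_r$ act on tensors. These matrices are rational, with $\mathbf E_j^p=\gamma_j\mathbf I$ and $\mathbf E^p=\mathbf I$. The map $\vartheta=\mathbf E^{-1}\tau$ on $\mathbb F^D$ therefore satisfies $\vartheta^p=\mathrm{id}$.

The fixed vectors of $\vartheta$ span $\mathbb F^D$ over $\mathbb F$. Indeed, for $x\in\mathbb F^D$ and a basis $z_1,\dots,z_p$ of $\mathbb F$ over $\mathbb Q$, each vector $\sum_{i=0}^{p-1}\tau^i(z_n)\vartheta^ix$ is fixed. The matrix $(\tau^i(z_n))$ is invertible, so $x$ is an $\mathbb F$-linear combination of these vectors.

Choose a basis of fixed vectors, and multiply it by a positive integer so that all entries are algebraic integers. Its integer span $\Lambda^*$ is a full-rank lattice in $\mathbb R^D$, and $\tau\kappa=\mathbf E\kappa$ for all $\kappa\in\Lambda^*$.

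Let $\kappa\ne0$ and $\mathbf T=\kappa_{(j)}$. Then $\tau\mathbf T=\mathbf E_j\mathbf T\mathbf F_j$ for a fixed invertible rational matrix $\mathbf F_j$. Let the columns of $\mathbf B\in\mathbb F^{p\times t}$ form a basis of the column space of $\mathbf T$. We have $\tau\mathbf B=\mathbf E_j\mathbf{BG}$ for an invertible $\mathbf G\in\mathbb F^{t\times t}$. Iterating $p$ times gives
$$\mathbf B=\gamma_j\mathbf B\,\mathbf G\,\tau(\mathbf G)\cdots\tau^{p-1}(\mathbf G).$$
Hence $\gamma_j^{-t}$ is the norm of $\det\mathbf G$, and (B2) gives $t=p$.

It follows that $\Delta=\det(\mathbf{TT}^\top)$ is a positive algebraic integer. For $0\le i<p$, the singular values of $\tau^i\mathbf T=\mathbf E_j^i\mathbf T\mathbf F_j^i$ are at most a constant times those of $\mathbf T$. Thus $0<\tau^i\Delta\le C\Delta$. The product of these $p$ conjugates is a positive integer, so $\Delta\ge1/C$. ∎

The second lemma replaces an oscillation whose frequency is far from $\Gamma$ by a small function with no larger support. As in Cuesta-Albertos et al. (2007), the starting point is a polynomial that vanishes on the observed frequencies.

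**Lemma 2.** *Let $f\in C_c^\infty(\mathbb R^D)$ and let $N\ge1$ be an integer. For every $\omega$ with $s(\omega)\ge1$, there is a smooth function $f_\omega\equiv fe^{\mathrm i\langle\omega,\cdot\rangle}$, supported in the support of $f$, such that*
$$\|f_\omega\|_{C^1}\le C\|\omega\|\,s(\omega)^{-N},$$
*where $C$ does not depend on $\omega$.*

*Proof.* Let $\mathbf A_j$ and $\mathbf B_j$ contain the first $k+1$ left and right singular vectors of $\omega_{(j)}$. Then $\mathbf D_j=\mathbf A_j^\top\omega_{(j)}\mathbf B_j$ is diagonal, with diagonal entries at least $s(\omega)$. The polynomial
$$M(\xi)=\prod_{j=1}^r\det\big(\mathbf D_j^{-1}\mathbf A_j^\top\xi_{(j)}\mathbf B_j\big)^m$$
vanishes on $\Gamma$ and is homogeneous of degree greater than $m$. All coefficients of
$$R(\zeta)=1-M(\omega+\zeta)=1-\prod_{j=1}^r\det\big(\mathbf I+\mathbf D_j^{-1}\mathbf A_j^\top\zeta_{(j)}\mathbf B_j\big)^m$$
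are bounded by $C/s(\omega)$.

Put $f_\omega=e^{\mathrm i\langle\omega,\cdot\rangle}R(-\mathrm i\nabla)^Nf$. The claims on the support and the norm follow. Moreover,
$$\hat f_\omega(\xi)=\{1-M(\xi)\}^N\hat f(\xi-\omega).$$
This differs from $\hat f(\xi-\omega)$ by $M$ times a smooth function. The difference vanishes on $\Gamma$, and its derivatives up to order $m$ vanish at the origin. ∎

The third lemma is the main step. It replaces $\lambda$ by a mixture of small cubes whose entropy is low relative to their level. Lowering dimension by multiplication with periodic bump functions, while controlling the Fourier transform, is a classical device, see Kaufman (1981).

**Lemma 3.** *For every $\varepsilon>0$, there is a random dyadic cube $I\subsetneq I_0$, with probability mass function $\pi$, such that $\mathrm E\lambda_I\equiv\lambda$ and*
$$\mathrm E\log_2\frac1{\pi(I)}\le(d+\varepsilon)\,\mathrm E\,\ell(I).$$
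*Both $\log\pi(I)$ and $\ell(I)$ have finite second moments.*

*Proof.* Choose $1<a<b<p/k$ with $D/a<d+\varepsilon$. Fix a non-zero $f\in C_c^\infty((0,1)^D)$ with $0\le f\le1/2$, and a smooth probability density $\beta$ supported in the unit ball. For a large integer $l$, put $\delta=2^{-l}$ and $h=\delta^{1/a}$. Constants in Steps 1–3 do not depend on $l$.

*Step 1: concentration near a lattice.* Take $\Lambda^*$ from Lemma 1. Let $\Lambda=\{z:\langle\kappa,z\rangle\in2\pi\mathbb Z\text{ for all }\kappa\in\Lambda^*\}$, and let $v$ be its covolume. By Poisson summation,
$$\Pi(x):=v\Big(\frac h\delta\Big)^D\sum_{z\in\Lambda}\beta\Big(\frac{x-hz}\delta\Big)=\sum_{\kappa\in\Lambda^*}\hat\beta(h^{a-1}\kappa)\,e^{\mathrm i\langle\kappa,x\rangle/h}.$$

*Step 2: exact correction.* Lemma 1 gives $\|\kappa\|^ks(\kappa)^{p-k}\ge c$ for $\kappa\neq0$. Hence, for $0<\|\kappa\|\le h^{1-b}$,
$$s(\kappa/h)\ge c\,h^{-1+(b-1)k/(p-k)}=c\,h^{-\gamma},\qquad\gamma=\frac{p-bk}{p-k}>0.$$
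For large $l$, Lemma 2 applies to these frequencies. Let $e$ be the real part of
$$\sum_{0<\|\kappa\|\le h^{1-b}}\hat\beta(h^{a-1}\kappa)f_{\kappa/h}\;+\sum_{\|\kappa\|>h^{1-b}}\hat\beta(h^{a-1}\kappa)\,fe^{\mathrm i\langle\kappa,\cdot\rangle/h}.$$
Then $e$ is supported in the support of $f$. Since $f\Pi$ is real, $f\Pi\equiv f+e$.

The first sum has $O(h^{-(b-1)D})$ terms, each of $C^1$-norm $O(h^{-b+\gamma N})$. Since $|\hat\beta(\xi)|\le C\|\xi\|^{-N}$, the second sum has, for $N>D+1$, $C^1$-norm at most
$$C\sum_{\|\kappa\|>h^{1-b}}\frac{\|\kappa\|}h\big(h^{a-1}\|\kappa\|\big)^{-N}\le C\,h^{-1-(b-1)(D+1)+(b-a)N}.$$
Fixing $N$ large enough gives $\|e\|_{C^1}\to0$ as $l\to\infty$. For large $l$, therefore,
$$\lambda\equiv g_1+g_2,\qquad g_1=f\Pi\ge0,\qquad g_2=(1-f-e)\mathbf 1_{I_0}\ge0.$$
The sum has total mass one, and $\alpha_l:=\int g_1=\int(f+e)\to\int f>0$.

*Step 3: entropy.* The function $g_1$ vanishes outside $Ch^{-D}$ cubes of level $l$, and its Lipschitz constant is at most $Ch^D\delta^{-D-1}$. Apply (B1) to $g_1$ from level $l$, numbering the terms $j=0,1,\dots$. Term $j$ uses at most $Ch^{-D}2^{Dj}$ cubes. For $j\ge1$, its mass is at most
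$$C\,(h^D\delta^{-D-1})\,(\delta2^{-j})\,(h^{-D}\delta^D)=C2^{-j}.$$
The function $g_2$ has a bounded Lipschitz constant on $I_0$. Apply (B1) to it from level 1. Its term $j$ uses at most $2^{D(j+1)}$ cubes and has mass at most $C2^{-j}$.

We have written $g_1+g_2=\mathrm E\lambda_I$, where $I$ is drawn by first choosing $i\in\{1,2\}$, then a term $j$ of $g_i$, and then a cube of that term. The index $j$ has bounded mean, so $(i,j)$ has bounded entropy. Given $(i,j)$, the entropy of $I$ is at most the logarithm of the number of available cubes. Since $\log_2h^{-D}=Dl/a$,
$$\mathrm E\log_2\frac1{\pi(I)}\le\alpha_l\,l\,\frac Da+C,\qquad\mathrm E\,\ell(I)\ge\alpha_l\,l.$$
The required inequality follows for large $l$.

*Step 4: second moments.* Fix such an $l$. Level $n$ contains $2^{Dn}$ cubes and has probability $O(2^{-n})$. Hence $\mathrm E\,\ell(I)^2<\infty$. By Hölder's inequality,
$$\sum_I\pi(I)^{1-\theta}\le C\sum_n2^{Dn\theta}\,2^{-n(1-\theta)}<\infty\qquad\text{for }0<\theta<\frac1{D+1}.$$
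This implies $\mathrm E\log^2\pi(I)<\infty$. ∎

**Lemma 4.** *There is a distribution $\nu\equiv\lambda$ on $[0,1]^D$ whose upper local dimension is at most $d$ at $\nu$-almost every point.*

*Proof.* Let $I_1,I_2,\dots$ be independent cubes from Lemma 3, with parameters $\varepsilon_i\to0$ and mass functions $\pi_i$. By repeating each parameter value sufficiently often, we can arrange that the second moments of $\ell(I_i)$ and $\log\pi_i(I_i)$ are $O(\sqrt i)$.

The closed cubes $\phi_{I_1}\circ\dots\circ\phi_{I_n}([0,1]^D)$ decrease to a random point $X$. Let $\nu$ be its distribution. If $U\sim\lambda$ is independent of the cubes, induction on $n$ shows that the distribution of $\phi_{I_1}\circ\dots\circ\phi_{I_n}(U)$ is $\equiv\lambda$. These points converge to $X$, so $\nu\equiv\lambda$.

Put $L_n=\sum_{i\le n}\ell(I_i)$ and $H_n=\sum_{i\le n}\log_2\{1/\pi_i(I_i)\}$. Since $\sum_i\sqrt i/i^2<\infty$, Kolmogorov's strong law gives $L_n=\mathrm EL_n+o(n)$ and $H_n=\mathrm EH_n+o(n)$ almost surely. The Borel–Cantelli lemma gives $\ell(I_n)=o(n)$. Using $L_n\ge n$ and Lemma 3, we obtain, almost surely,
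$$\limsup_{n}H_n/L_n\le d,\qquad L_n/L_{n-1}\to1.$$

An independent copy of $X$ with the same first $n$ cubes lies within distance $\eta_n=\sqrt D\,2^{-L_n}$ of $X$. Thus $\nu(B(X,\eta_n))\ge2^{-H_n}$. For $\eta_n\le\eta<\eta_{n-1}<1$,
$$\frac{\log\nu(B(X,\eta))}{\log\eta}\le\frac{H_n}{L_{n-1}-\log_2\sqrt D},$$
and the claim follows. ∎

## APPENDIX C. PROOFS

*Proof of Theorems 1 and 4.* It suffices to prove Theorem 4.

*Part (i).* Let $\Theta x\in\mathbb R^d$ consist of the first $k$ rows of $x_{(1)}$. By (1), $\Theta$ has the same distribution $\mu$ under $Q$ as under $P$, and $\mu$ has a density. The Lebesgue differentiation theorem gives $\mu(B(y,\eta))=O(\eta^d)$ for $\mu$-almost every $y$. Since $Q(B(x,\eta))\le\mu(B(\Theta x,\eta))$, the claim follows.

*Part (ii).* Take $\nu$ from Lemma 4 and delete the entries whose first index exceeds $q$. Call the resulting distribution $\nu'$. Padding a frequency with zeros does not change the ranks of its unfoldings, so $\nu'\equiv\lambda$ in the smaller tensor space. Deleting entries does not increase distances, so $\nu'$ has upper local dimension at most $d$ almost everywhere.

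By (B1), write $P=\sum_Ic_I\lambda_I$, with $c_I>0$ and cubes of side at most one. Put
$$Q=\sum_Ic_I\nu_I,\qquad\nu_I=\nu'\circ\phi_I^{-1}.$$
The characteristic functions of $P$ and $Q$ agree on $\Gamma$, so $Q$ is a $k$-twin. Each $\nu_I$ is carried by the closure of $I$, which lies in the support of $P$. As the cubes have bounded diameter, $Q$ has finite moments of order $m$ whenever $P$ does. The moments then agree term by term.

Finally, $Q\ge c_I\nu_I$, so the upper local dimension of $Q$ is at most $d$ at $\nu_I$-almost every point, for every $I$. Together with part (i), this shows that $Q$ has dimension $d$. ∎

*Proof of Theorem 2. Part (i).* Suppose that $\mathbf 0\ne\mathbf{vu}^\top\in L^\perp$ and that $Q$ gives positive mass to a translate of $L$. Then $\mathbf v^\top\mathbf{Xu}$ has an atom under $Q$. It has a density under $P$, so $Q$ is not a twin.

Conversely, suppose that $L^\perp$ contains no matrix of rank one. We may assume $L^\perp\neq\{0\}$. Use Appendix B in $\mathbb R^{p\times q}$ with $k=m=1$. By compactness, $s(\kappa)\ge c\|\kappa\|$ on $L^\perp$.

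Let $\Lambda^*$ be any lattice spanning $L^\perp$, and define $\Lambda\subset L^\perp$ and $f$ as in Lemma 3. Let $\mu_h$ be the measure on $L+h\Lambda$ whose density with respect to Lebesgue measure on each translate is $f$ times the covolume of $h\Lambda$ in $L^\perp$. Poisson summation gives
$$\hat\mu_h(\xi)=\sum_{\kappa\in\Lambda^*}\hat f(\xi-\kappa/h).$$
For small $h$, Lemma 2 shows that this agrees on $\Gamma$ with the transform of $f+e$, where $e=\operatorname{Re}\sum_{\kappa\ne0}f_{\kappa/h}$. For $N>D+1$, we have $\|e\|_{C^1}=O(h^{N-1})$.

Fix a sufficiently small $h$. Then $\mu_h+(1-f-e)\mathbf 1_{I_0}$ is a twin of $\lambda$, and $\mu_h$ has mass $\alpha>0$. By (B1), the second term is a non-negative combination of the $\lambda_I$. Apply the same replacement in each of these cubes, and repeat.

After $n$ rounds, the part not yet placed on translates of $L$ has mass $(1-\alpha)^n$. The twins thus converge in total variation to a twin of $\lambda$ carried by countably many translates of $L$. Applying (B1) to $P$ completes the proof.

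*Part (ii).* Since $q\le\rho(p)$, there is a linear map $\mathbf u\mapsto\mathbf B(\mathbf u)$ from $\mathbb R^q$ to $\mathbb R^{p\times p}$ with $\mathbf B(\mathbf u)$ invertible for $\mathbf u\ne\mathbf 0$. For $\mathbf y\in\mathbb R^p$, define $\mathbf A_{\mathbf y}\in\mathbb R^{p\times q}$ by $\mathbf A_{\mathbf y}\mathbf u=\mathbf B(\mathbf u)\mathbf y$. These matrices form a $p$-dimensional space $L$. As $\langle\mathbf{vu}^\top,\mathbf A_{\mathbf y}\rangle=\mathbf v^\top\mathbf B(\mathbf u)\mathbf y$, no matrix of rank one lies in $L^\perp$, and part (i) applies.

*Part (iii).* Suppose that a twin $Q$ gives positive mass to a $p$-dimensional $C^1$ submanifold $\mathcal M$. For a unit vector $\mathbf u$, let $J_{\mathbf u}(x)\le1$ be the absolute Jacobian determinant of $\mathbf A\mapsto\mathbf{Au}$ on the tangent space at $x$. For compact $A\subset\mathcal M$, write $A\mathbf u=\{\mathbf{Xu}:\mathbf X\in A\}$. The density bound and the area formula give
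$$Q(A)\le P_{\mathbf u}(A\mathbf u)\le C\operatorname{Leb}(A\mathbf u)\le C\int_AJ_{\mathbf u}\,\mathrm d\mathcal H^p,$$
where $\mathcal H^p$ is Hausdorff measure. Hence $Q$ has a density $\theta$ on $\mathcal M$, and $\theta\le CJ_{\mathbf u}$ almost everywhere for each $\mathbf u$.

Choose $x$ with $\theta(x)>0$ at which this inequality holds for a countable dense set of unit vectors. By continuity, $J_{\mathbf u}(x)\ge\theta(x)/C$ for all unit $\mathbf u$. The maps $\mathbf A\mapsto\mathbf{Au}$ from the tangent space to $\mathbb R^p$ are thus invertible for all $\mathbf u\ne\mathbf 0$, and they depend linearly on $\mathbf u$. This forces $q\le\rho(p)$, a contradiction. ∎

*Proof of Theorem 3.* By (1), we may assume $p\ge q$. Let $Q$ be a twin of $P$. For every compact set $A$ and every $\mathbf u$,
$$P(A)\le P\{\mathbf{Xu}\in A\mathbf u\}=Q(A)+Q\{\mathbf X\notin A,\ \mathbf{Xu}\in A\mathbf u\}.\tag{C1}$$
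It suffices to show that $P(A)\le Q(A)$ for all compact subsets $A$ of the set carrying $P$. Inner regularity then gives $P\le Q$, and hence $P=Q$.

*Part (i).* Fix $\mathbf X\notin A$. Cover $A$ by balls $B(\mathbf X_i,\eta_i)$ with centers in $A$ and $\sum_i\eta_i$ arbitrarily small. If $\mathbf u$ is a unit vector and $\mathbf{Xu}\in A\mathbf u$, then $\|(\mathbf X-\mathbf X_i)\mathbf u\|\le\eta_i$ for some $i$.

The largest singular value of $\mathbf X-\mathbf X_i$ is at least $\operatorname{dist}(\mathbf X,A)/\sqrt q$. The last inequality therefore confines $\mathbf u$ to a band of the sphere with measure at most $C\eta_i/\operatorname{dist}(\mathbf X,A)$. Thus $\mathbf{Xu}\notin A\mathbf u$ for almost every $\mathbf u$. Integrating (C1) over the sphere gives $P(A)\le Q(A)$.

*Part (ii).* Fix unit vectors $\mathbf u_1,\mathbf u_2,\dots$, any $q$ of which are linearly independent. We claim that, for almost every $F$, there are no matrix $\mathbf X$, distinct indices $j_1,\dots,j_N$ and distinct points $t_1,\dots,t_N\in T$ such that
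$$F(t_i)\mathbf u_{j_i}=\mathbf{Xu}_{j_i},\qquad i=1,\dots,N.\tag{C2}$$

Fix the indices. The vectors $(\mathbf{Xu}_{j_i})_{i\le N}$ form a subspace $W\subset\mathbb R^{Np}$ of dimension at most $pq$. For $t=(t_1,\dots,t_N)$, let $\Phi_tF$ be the projection of $(F(t_i)\mathbf u_{j_i})_{i\le N}$ onto $W^\perp$. Then (C2) implies $\Phi_tF=0$.

By polynomial interpolation, the linear map $\Phi_t$ is onto $W^\perp$ when the $t_i$ are distinct. Its non-zero singular values are therefore bounded below on the compact set of tuples with mutual distances at least $1/n$, for any fixed $n$.

Take $d'>d$ with $N(p-d')>pq$, and cover this set by $O(\eta^{-Nd'})$ balls of radius $\eta$ centered in it. Restrict $F$ to a bounded set. If $\Phi_tF=0$ for one of the tuples, then $\|\Phi_{t'}F\|\le C\eta$ at some center $t'$. For each center, the set of such $F$ has measure $O(\eta^{Np-pq})$. The total measure is $O(\eta^{N(p-d')-pq})\to0$. A countable union over the indices, $n$ and the bounded sets proves the claim.

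Now fix an $F$ as in the claim, a compact $A\subset F(T)$ and $\mathbf X\notin A$. For each $j$ with $\mathbf{Xu}_j\in A\mathbf u_j$, choose $t_j\in T$ with $F(t_j)\in A$ and $F(t_j)\mathbf u_j=\mathbf{Xu}_j$. Fewer than $N$ distinct points occur, by the claim. Each occurs fewer than $q$ times, since otherwise $\mathbf X=F(t_j)\in A$. Hence there are fewer than $Nq$ such indices.

Averaging (C1) over $\mathbf u_1,\dots,\mathbf u_J$ gives $P(A)\le Q(A)+Nq/J$. Let $J\to\infty$. ∎

*Proof of Corollary 1.* For any $k$ fixed directions, the $k$ projected samples have the same joint distribution under $P$ and $Q$. Conditioning on the directions gives the first claim. A product of at most $k$ coordinates of either extension is an average of terms that each involve at most $k$ directions. These terms are integrable by Hölder's inequality, so Fubini's theorem gives the second claim. ∎
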